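\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RS}{R_{Z_\Sigma}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Weakly Secure Summation with Individual Collusion Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
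In weakly secure summation, a server computes the sum of $K$ inputs while certain sets of inputs stay hidden from it and from users who collude with it. Li, Zhao and Sun found the optimal key rate when every protected set faces the same list of coalitions, and left open the case where different sets face different coalitions. We solve two families of this kind. Each user has a corruption cost, and each protected set must also withstand every coalition within a budget of its own. When the protected users have equal costs, we determine the optimal region of message, individual key and source key rates for arbitrary protected sets, coalition lists and budgets. The theorem of Li, Zhao and Sun is the case of zero budgets. When single inputs are protected and there is no common list, we determine the region for arbitrary costs and budgets. Linear schemes are optimal in both families. For unrestricted pairs of protected sets and coalitions, we show that they can lose a factor $K^{1-\epsilon}$ to nonlinear schemes with a nonuniform source key.
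\end{abstract}

\section{Introduction}

In secure summation \cite{ZS}, User $k\in\{1,\dots,K\}$ has an input $W_k$ and a key $Z_k$ and sends a single message to a server. The server must recover $W_1+\cdots+W_K$ and learn nothing else. Masking the inputs with keys that add up to zero is optimal, and it takes $K-1$ key symbols per input symbol.

Less key is needed if only some sets of inputs must be hidden. Li, Zhao and Sun \cite{LZS} found the optimal key rate for any monotone system of security input sets and any monotone system of colluding user sets. Their requirement is a \emph{product}: every set of the first system is protected against every set of the second. The extensions to hierarchical \cite{Hier}, decentralized \cite{Dec} and multi-server \cite{Multi} networks keep this form. The discussion in \cite{LZS} poses the \emph{individual pair} model, in which only specified pairs are required, as an open problem.

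The product form is costly when users ask for different levels of protection. Suppose that every single input must be hidden from the server, and that one user also wants protection against any $K/2$ colluders. A product requirement gives this guarantee to everyone and needs key rate $K/2+1$. We will see that the optimal rate is $3$ for every even $K\ge4$.

In this work each security input set has its own \emph{collusion budget}, in addition to a common list of coalitions. Our main result, Theorem \ref{thm:main}, gives the optimal rate region for all security input sets, lists and budgets, provided that all protected users are equally costly to corrupt. In particular, it covers an arbitrary collusion threshold for each set. It contains the theorem of \cite{LZS}, and it adds the exact trade-off between the source key and the individual keys. Theorem \ref{thm:cost} gives the region for arbitrary corruption costs when the security input sets are single users and there is no common list. We do not determine the rate for unrestricted lists of pairs. Theorem \ref{thm:gap} shows that linear schemes, which suffice in \cite{LZS} and in our two families, are far from optimal for some such lists.

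\section{Problem Statement and Definitions}

There are $K\ge2$ users, indexed by $[K]=\{1,\dots,K\}$. We write $W_\cA=(W_k)_{k\in\cA}$, and similarly for other variables. The inputs $W_k$ are independent and uniform on $\F_q^L$. The keys $Z_k$ are functions of a source key $Z_\Sigma$, which is independent of the inputs and may have any distribution. The message $X_k$ is a function of $(W_k,Z_k)$. With $W_\Sigma=\sum_kW_k$, we require
\begin{equation}
\mbox{[Correctness]}\qquad H(W_\Sigma\mid X_{[K]})=0, \label{corr}
\end{equation}
and, for every pair $(\cS,\cT)$ in a given list of \emph{required pairs},
\begin{equation}
\mbox{[Security]}\qquad I(W_\cS;X_{[K]}\mid W_\Sigma,W_\cT,Z_\cT)=0. \label{sec}
\end{equation}
A tuple $((R_{X_k})_k,(R_{Z_k})_k,\RS)$ is achievable if, for some $L$, there is such a scheme in which $X_k$, $Z_k$ and $Z_\Sigma$ consist of at most $LR_{X_k}$, $LR_{Z_k}$ and $L\RS$ symbols of $\F_q$. The \emph{optimal rate region} is the closure of the set of achievable tuples, and $\RS^*$ is the least value of $\RS$ in it. A scheme is \emph{linear} if $Z_\Sigma$ is uniform and all the maps are $\F_q$-linear. Entropies are in $q$-ary units.

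The \emph{budget model} has the following data.
\begin{itemize}
\item Security input sets $\{\cS_m\}_{m\in[M]}$ and colluding user sets $\{\cT_n\}_{n\in[N]}$. Both systems are nonempty and monotone, that is, closed under taking subsets. The users in $\cP=\bigcup_m\cS_m\ne\emptyset$ are \emph{protected}, and $\cO=[K]\setminus\cP$ is the set of other users.
\item A real cost $c_k\ge0$ for each user and a real budget $t_m\ge0$ for each $\cS_m$.
\end{itemize}
We write $c(\cA)=\sum_{k\in\cA}c_k$, and use the same convention for the vectors $b$ and $\delta$ below. The required pairs are
\begin{align*}
&\mbox{\emph{listed pairs}:} && (\cS_m,\cT_n)\quad\mbox{for all $m,n$},\\
&\mbox{\emph{budget pairs}:} && (\cS_m,\cT)\quad\mbox{for all $m$ and all $\cT\subseteq[K]$ with $c(\cT)\le t_m$}.
\end{align*}
With unit costs, $\cS_m$ is protected against the listed coalitions and against any $\lfloor t_m\rfloor$ users. With unit costs and zero budgets, this is the model of \cite{LZS}. Security of a set implies security of its subsets, so we may and do assume that $t_{m'}\ge t_m$ whenever $\cS_{m'}\subseteq\cS_m$.

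\subsection{Auxiliary Definitions}

\begin{definition}[Proper Pair and Residual Set]
A pair $(\cS,\cT)$ is proper if $\cS\neq\emptyset$, $\cS\cap\cT=\emptyset$, and $\cU=[K]\setminus(\cS\cup\cT)$ is nonempty. The sets $\cU$ that arise from required proper pairs are called residual sets.
\end{definition}

Only proper pairs matter. Indeed, (\ref{sec}) is unchanged when $\cS$ is replaced by $\cS\setminus\cT$. If then $\cS\cup\cT=[K]$, it is also unchanged when one user is deleted from $\cS$, because the sum and the other inputs determine that user's input. Both operations lead to required pairs of the same kind, and (\ref{sec}) is void for $\cS=\emptyset$.

\begin{example}\label{ex1}
Let $K=6$ with unit costs. The nonempty security input sets are $\{1\},\{2\},\{3\},\{4\}$, with budgets $2,0,0,0$. The colluding user sets are the subsets of $\{1,5,6\}$. Thus $\cP=\{1,2,3,4\}$ and $\cO=\{5,6\}$.
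\end{example}

The next definition gives the integral part of the key rate. The set $\cQ$ in it consists of users who receive separate keys, so that the remaining protected users can share a small key space.

\begin{definition}[Stable Set]\label{def:stable}
The demands are the pairs $(\cA,t)$ of the form $(\cS_m,\lfloor t_m\rfloor)$ or $((\cS_m\cup\cT_n)\cap\cP,\,0)$. For an integer $a$, a set $\cQ\subseteq\cP$ is $a$-stable if $|\cQ|\le a$ and
\begin{equation}
|\cA\cup\cQ|+t\le a\quad\mbox{for every demand $(\cA,t)$ with $\cA\not\subseteq\cQ$}. \label{stable}
\end{equation}
Let $\alpha$ be the least $a$ for which an $a$-stable set exists, and let $\nu=|\cP|-\alpha$.
\end{definition}

The set $\cP$ is $|\cP|$-stable, and every demand has $|\cA|\le\alpha$. Hence $1\le\alpha\le|\cP|$. To test a value $a$, start with $\cQ=\emptyset$ and keep adding a set $\cA$ that violates (\ref{stable}). Every $a$-stable set contains all the sets added, so one exists exactly when the process ends with $|\cQ|\le a$.

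In Example \ref{ex1}, the demand $(\{1,2\},0)$ gives $\alpha\ge2$, and $\cQ=\{1\}$ is $2$-stable. So $\alpha=\nu=2$.

\begin{definition}[Covering Polytope]\label{def:poly}
Let $\Pi$ be the set of all $(\beta,(b_k)_{k\in\cO})$ with entries in $[0,1]$ such that
\begin{equation}
\beta\,|\cU\cap\cP|+b(\cU\cap\cO)\ge1\quad\mbox{for every residual set $\cU$ with $|\cU\cap\cP|\le\nu$}. \label{poly}
\end{equation}
\end{definition}

In Example \ref{ex1}, the residual sets $\{3,4\}$ and $\{4,5,6\}$ give $2\beta\ge1$ and $\beta+b_5+b_6\ge1$. These two constraints imply all the others.

For unequal costs we use the Moore--Hodgson rule for scheduling as many jobs on time as possible \cite{Moore}. Here User $k$ is a job of length $c_k$ that has to start by time $t_k$.

\begin{definition}[On-Time Set]\label{def:moore}
Suppose that the nonempty security input sets are the singletons $\{k\}$, $k\in\cP$, with budgets $t_k$. Number the users so that $\cP=\{1,\dots,|\cP|\}$ and $c_1\le\cdots\le c_{|\cP|}$. Put $e_k=c_k+t_k$ and $e=\max_{k\in\cP}e_k$. Start with $\cA=\emptyset$ and process the users of $\cP$ in nondecreasing order of $e_k$. To process $k$, add it to $\cA$, and if now $c(\cA)>e_k$, remove the member of $\cA$ with the largest index. The final set is denoted by $\cA^*$, and $\cB=[K]\setminus\cA^*$.
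\end{definition}

\section{Results}

\begin{theorem}\label{thm:main}
Consider the budget model with $c_k=1$ for all $k\in\cP$. The set systems, the budgets and the costs in $\cO$ are arbitrary. The optimal rate region consists of the tuples that satisfy, for some $(\beta,b)\in\Pi$,
\begin{equation}
R_{X_k}\ge1\ \ (k\in[K]),\qquad R_{Z_k}\ge1\ \ (k\in\cP),\qquad R_{Z_k}\ge b_k\ \ (k\in\cO) \label{indiv}
\end{equation}
and $\RS\ge\alpha-1+\nu\beta+b(\cO)$. In particular,
\begin{equation}
\RS^*=\alpha-1+\min_{(\beta,b)\in\Pi}\big(\nu\beta+b(\cO)\big), \label{rate}
\end{equation}
and a linear scheme attains this rate.
\end{theorem}

For unit costs and zero budgets we have $\alpha=\max_{m,n}|(\cS_m\cup\cT_n)\cap\cP|$, and (\ref{rate}) covers both cases of \cite[Theorem 1]{LZS}. If $\nu>0$, the minimum is $1$ and the rate is $\alpha$. If $\nu=0$, only the variables $b_k$ remain. A residual set $\{k\}\subseteq\cO$ then forces $b_k=1$, which accounts for the implicit security input set of \cite{LZS}.

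In Example \ref{ex1}, $\RS^*=5/2$, attained at $\beta=b_5=1/2$, $b_6=0$. The listed pairs alone need rate $2$ and the budget pairs alone need $7/3$, so the two requirements interact. If Users 5 and 6 may not hold keys, the least source key rate rises to $3$.

For pure thresholds the linear program has a closed form.

\begin{corollary}\label{cor}
Suppose that each $\cS_m$ must be protected against any $t_m$ users, where $t_m$ is an integer, and that nothing else is required. Let $r$ be the maximum of $|\cS_m|+t_m$ over the nonempty $\cS_m$, and let $d=\max(1,K-r)$. Then
\[
\RS^*=\alpha-1+\frac{K-\alpha}{d}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with unit costs and with $\emptyset$ as the only colluding user set. The objective in (\ref{rate}) is a sum of $K-\alpha$ numbers, namely $\nu$ copies of $\beta$ and the $b_k$. Every residual set has at least $d$ members, so all these numbers may be set to $1/d$.

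For the lower bound we may assume $\alpha<K$. The empty set is $r$-stable, so $K-\alpha\ge d$. Let $\cS_m$ attain $r$. Every $d$-set disjoint from $\cS_m$ is residual, and $|\cP\setminus\cS_m|\ge\nu$. Hence any $d$ of the $K-\alpha$ numbers add up to at least $1$. Averaging over these choices finishes the proof.
\end{proof}

In the example of the introduction, $\alpha=2$ and $d=K/2-1$, so $\RS^*=3$. Any product requirement that contains the same pairs needs rate at least $K/2+1$ by \cite[Theorem 1]{LZS}.

\begin{theorem}\label{thm:cost}
Consider the budget model with arbitrary costs and budgets, where the nonempty security input sets are singletons and $\emptyset$ is the only colluding user set. Let $\Pi'$ be the set of $b\in[0,1]^{\cB}$ such that
\begin{equation}
b(\cU)\ge1\quad\mbox{for every nonempty $\cU\subseteq\cB$ with $c([K]\setminus\cU)\le e$}. \label{poly2}
\end{equation}
The optimal rate region consists of the tuples that satisfy (\ref{indiv}) and $\RS\ge|\cA^*|-1+b(\cB)$ for some $b\in\Pi'$. In particular, $\RS^*=|\cA^*|-1+\min_{b\in\Pi'}b(\cB)$, and a linear scheme attains this rate.
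\end{theorem}

For instance, costs $(1,1,1,1,1,2)$ and budgets $(4,0,0,0,0,0)$ give $\cA^*=\{1,2\}$. The optimal point is $b_3=b_4=b_5=1/2$, $b_6=1$, and $\RS^*=7/2$.

\begin{theorem}\label{thm:gap}
For every prime power $q$ and every $\epsilon>0$, there are arbitrarily large $K$ and lists of $K-1$ required pairs for which $\RS^*\le K^{\epsilon}$, while every linear scheme, of any input length, has $\RS\ge K^{1-\epsilon}$. The schemes that give the upper bound use a nonuniform source key.
\end{theorem}

\section{Converse Proof of Theorems \ref{thm:main} and \ref{thm:cost}}

Fix a correct and secure scheme, not necessarily linear. We work with the uncertainty that the messages leave about the inputs,
\[
f(\cA\mid\cC)=H(W_\cA\mid W_\cC,X_{[K]})/L,\qquad f(\cA)=f(\cA\mid\emptyset).
\]
The function $f$ obeys the chain rule, and more conditioning does not increase it. Braces are omitted in its arguments.

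\subsection{Proof of Example \ref{ex1}}

We use three facts from Lemma \ref{lem:basic} below: $\RS\ge f([6])$, $f(1\mid2,\dots,6)=0$, and $f(\cS\mid\cT)=|\cS|$ for every required proper pair. Put $\delta_k=f(k\mid 2,\dots,k-1)$ for $3\le k\le 6$. Since $f(2)=1$,
\[
\RS\ge1+\delta_3+\delta_4+\delta_5+\delta_6 .
\]
The budget pair $(\{1\},\{2,4\})$ gives
\[
1=f(1\mid2,4)\le f(1,3,5,6\mid2,4)=f(3,5,6\mid2,4)\le\delta_3+\delta_5+\delta_6 .
\]
In the same way, $(\{1\},\{2,3\})$ gives $1\le\delta_4+\delta_5+\delta_6$. The listed pairs $(\{1\},\{5,6\})$ and $(\{2\},\{1,5,6\})$ give $f(1,2\mid5,6)=2$. Hence $f(1\mid2,5,6)=1$, and so $1\le\delta_3+\delta_4$. Adding the three inequalities gives $\delta_3+\cdots+\delta_6\ge3/2$, that is, $\RS\ge5/2$.

\subsection{Converse of Theorem \ref{thm:main}}

The first two lemmas hold for any list of required pairs.

\begin{lemma}\label{lem:basic}
For every $k\in[K]$ the following hold.
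\begin{enumerate}
\item[(a)] $R_{X_k}\ge1$, $f(k)\le\min(1,R_{Z_k})$, and $f([K])\le\RS$.
\item[(b)] $f(k\mid[K]\setminus\{k\})=0$.
\item[(c)] Every required proper pair has $f(\cS\mid\cT)=|\cS|$. If $k\in\cS$, then $f(k\mid(\cS\cup\cT)\setminus\{k\})=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a possible value of $Z_{[K]}$ and values of all inputs but $W_k$. Different values of $W_k$ give different sums, so by (\ref{corr}) they give different messages $X_k$. Thus $R_{X_k}\ge1$, and $W_k$ is a function of $(X_k,Z_k)$. It follows that $H(W_\cA\mid X_{[K]})\le H(Z_\cA)$ for every $\cA$, which proves (a). Part (b) holds because the messages determine the sum. For (c), use (\ref{sec}) and then $\cS\cup\cT\ne[K]$:
\[
Lf(\cS\mid\cT)\ge H(W_\cS\mid X_{[K]},W_\Sigma,W_\cT,Z_\cT)=H(W_\cS\mid W_\Sigma,W_\cT,Z_\cT)=|\cS|L .
\]
Each term in a chain-rule expansion of $f(\cS\mid\cT)$ is at most $1$, so each equals $1$.
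\end{proof}

Given an ordering of the users, let $\delta_k=f(k\mid\mbox{the users before $k$})\in[0,1]$. Using chain-rule terms as the variables of a linear program is an idea of \cite{LZS}. The work here lies in choosing the ordering. If $u$ is the last user, Lemma \ref{lem:basic} gives
\begin{equation}
\RS\ge\delta([K]\setminus\{u\}),\qquad R_{Z_k}\ge\delta_k\ \ (k\in[K]),\qquad R_{Z_k}\ge1\ \ (k\in\cP), \label{delta}
\end{equation}
where the last bound comes from the pair $(\{k\},\emptyset)$.

\begin{lemma}\label{lem:cover}
Let $u$ be the last user, let $\cU\subseteq[K]\setminus\{u\}$, and put $\cC=[K]\setminus(\cU\cup\{u\})$. Then
\[
f(u\mid\cC)\le f(\cU\mid\cC)\le\delta(\cU).
\]
In particular, $\delta(\cU)\ge1$ if $\cU$ is the residual set of a required proper pair $(\cS,\cT)$ with $u\in\cS$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(b), $f(\cU\mid\cC)=f(\cU\cup\{u\}\mid\cC)\ge f(u\mid\cC)$. Now expand $f(\cU\mid\cC)$ along the ordering. Since $u$ is last, the term of $k\in\cU$ is conditioned on all users before $k$, so it is at most $\delta_k$. The last claim follows from Lemma \ref{lem:basic}(c).
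\end{proof}

The next lemma is the counterpart for $f$ of \cite[Lemma 3]{LZS}.

\begin{lemma}\label{lem:list}
If $\cE\subseteq\cS_m\cup\cT_n$ and $\cE\ne[K]$, then $f(\cE\cap\cP\mid\cE\cap\cO)=|\cE\cap\cP|$. Hence $f(k\mid\cE\setminus\{k\})=1$ for every $k\in\cE\cap\cP$.
\end{lemma}

\begin{proof}
Note that $\cE\cap\cO\subseteq\cT_n$. Expand by the chain rule, taking the users of $\cE\cap\cP\cap\cT_n$ one at a time and then the block $\cE\setminus\cT_n\subseteq\cS_m$. By monotonicity each nonempty term belongs to a listed pair, and this pair is proper because $\cE\ne[K]$. Lemma \ref{lem:basic}(c) gives the first claim. The second follows by expanding again with $k$ last.
\end{proof}

Lemma \ref{lem:list} has no analogue for budget pairs, because the members of a coalition need not be protected against each other. We replace it by a chain built from several demands. For the rest of this subsection, $c_k=1$ on $\cP$. Let $\cS_\circ$, with budget $t_\circ$, maximize $|\cS_m|+t_m$ over the nonempty security input sets, and let $r=|\cS_\circ|+t_\circ$.

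\begin{lemma}\label{lem:chain}
There are a set $\cA\subseteq\cP$ of size $\alpha$ and a user $u\in\cA$ with $f(\cA\setminus\{u\})=\alpha-1$. If $r\ge\alpha$, they can be chosen so that $u\in\cS_\circ\subseteq\cA$.
\end{lemma}

\begin{proof}
Put $\cQ_0=\emptyset$, and suppose that $|\cQ_{i-1}|\le\alpha-1$. No set is $(\alpha-1)$-stable, so there is a demand $(\cA_i,\tau_i)$ with $\cA_i\not\subseteq\cQ_{i-1}$ such that $\cQ_i=\cQ_{i-1}\cup\cA_i$ satisfies
\begin{equation}
|\cQ_i|+\tau_i\ge\alpha. \label{step}
\end{equation}
If $r\ge\alpha$, we take $(\cS_\circ,\lfloor t_\circ\rfloor)$ as the first demand, which is allowed because $\alpha$ is an integer. Stop at the first $p$ with $|\cQ_p|\ge\alpha$, and choose $\cA$ of size $\alpha$ with $\cQ_{p-1}\subseteq\cA\subseteq\cQ_p$. Then $\cA_1\subseteq\cA$. This is clear for $p\ge2$, and for $p=1$ it follows from $|\cA_1|\le\alpha$.

Pick $u\in\cA_1$. The sets $\cE_i=(\cA\cap\cQ_i)\setminus(\cQ_{i-1}\cup\{u\})$, $1\le i\le p$, partition $\cA\setminus\{u\}$, so
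\[
f(\cA\setminus\{u\})=f(\cE_p)+\sum_{i<p}f(\cE_i\mid\cA\setminus\cQ_i).
\]
The set $\cE_p\subseteq\cA_p$ lies in some $\cS_m\cup\cT_n$ and avoids $u$, so $f(\cE_p)=|\cE_p|$ by Lemma \ref{lem:list}. For $i<p$, (\ref{step}) gives $\tau_i\ge\alpha-|\cQ_i|\ge1$. Thus $\cA_i$ is a security input set whose budget is at least $\alpha-|\cQ_i|=c(\cA\setminus\cQ_i)$. If $\cE_i\ne\emptyset$, then $(\cE_i,\cA\setminus\cQ_i)$ is a budget pair, and it is proper because it avoids $u$. Its term therefore equals $|\cE_i|$.
\end{proof}

Take $\cA$ and $u$ from Lemma \ref{lem:chain}, and let $\cV=\cP\setminus\cA$, so that $|\cV|=\nu$. Order the users in the blocks
\[
\cA\setminus\{u\},\qquad\cV,\qquad\cO,\qquad\{u\}.
\]
Put $b_k=\delta_k$ for $k\in\cO$ and $\beta=\delta(\cV)/\nu$, with $\beta=0$ if $\nu=0$. Then
\begin{equation}
f(\cP\setminus\{u\})=\alpha-1+\nu\beta. \label{prefix}
\end{equation}
Lemma \ref{lem:basic}(a) and (\ref{delta}) now give all the rate inequalities of Theorem \ref{thm:main}. It remains to check (\ref{poly}). Let $\cU$ be a residual set with $j=|\cU\cap\cP|\le\nu$.

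First, suppose that $\cU$ comes from a budget pair $(\cS_m,\cT)$. Then
\begin{equation}
|\cP|-j+c(\cO\setminus\cU)=|\cS_m|+c(\cT)\le r. \label{reach}
\end{equation}
Hence $r\ge\alpha$, and so $u\in\cS_\circ\subseteq\cA$. Let $\cV'$ consist of $j$ users of $\cV$ with the smallest values $\delta_k$, and let $\cU'=\cV'\cup(\cU\cap\cO)$. This set is nonempty and disjoint from $\cS_\circ$. By (\ref{reach}), the set $\cT'=[K]\setminus(\cS_\circ\cup\cU')$ costs at most $r-|\cS_\circ|=t_\circ$. So $\cU'$ is the residual set of the budget pair $(\cS_\circ,\cT')$, and Lemma \ref{lem:cover} gives
\[
1\le\delta(\cU')\le j\beta+b(\cU\cap\cO).
\]

Second, suppose that $\cU$ comes from a listed pair. Then $(\cP\setminus\cU,0)$ is a demand, so $|\cP\setminus\cU|\le\alpha$. This forces $j=\nu$ and $|\cP\setminus\cU|=\alpha$. If $u\in\cU$, Lemma \ref{lem:list} gives $f(\cP\setminus\{u\})\ge f(\cP\setminus\cU)=\alpha$, and (\ref{prefix}) yields $\nu\beta\ge1$. If $u\notin\cU$, put $\cC=[K]\setminus(\cU\cup\{u\})$. Lemma \ref{lem:list} gives $f(u\mid\cC)=1$ and $f(\cC\cap\cP)=\alpha-1$. Applying Lemma \ref{lem:cover} to $\cU$ and then to $\cU\cap\cO$, we get
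\begin{align*}
1\le f(\cU\mid\cC)&=f(\cU\cap\cP\mid\cC)+f\big(\cU\cap\cO\mid\cC\cup(\cU\cap\cP)\big)\\
&\le f(\cU\cap\cP\mid\cC\cap\cP)+b(\cU\cap\cO)\\
&=f(\cP\setminus\{u\})-(\alpha-1)+b(\cU\cap\cO)\overset{(\ref{prefix})}{=}\nu\beta+b(\cU\cap\cO).
\end{align*}
Thus $(\beta,b)\in\Pi$. Since $\Pi$ is compact, the stated region is closed, and the converse is proved.

\subsection{Converse of Theorem \ref{thm:cost}}

In Definition \ref{def:moore}, $c(\cA)\le e_k$ holds right after User $k$ is processed. This is clear if there is no removal, as in the first step. A step with a removal does not increase $c(\cA)$, so the claim follows by induction. Removed users never return. Hence, for each $k\in\cA^*$, the members of $\cA^*$ processed before $k$ cost at most $t_k$ in total.

Choose $u\in\cP$ with $e_u=e$. Order the users as follows: first $\cA^*\setminus\{u\}$ in the order of processing, then $\cB\setminus\{u\}$, then $u$. By Lemma \ref{lem:basic}(c), $\delta_k=1$ on $\cA^*\setminus\{u\}$. Put $b_k=\delta_k$ for $k\in\cB\setminus\{u\}$, and put $b_u=1$ if $u\in\cB$. Whether or not $u\in\cB$, Lemma \ref{lem:basic}(a) and (\ref{delta}) give (\ref{indiv}) and $\RS\ge|\cA^*|-1+b(\cB)$.

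Let $\cU$ be as in (\ref{poly2}). If $u\in\cU$, then $b(\cU)\ge b_u=1$. Otherwise $[K]\setminus(\cU\cup\{u\})$ costs at most $e-c_u=t_u$, and Lemma \ref{lem:cover} gives $b(\cU)\ge1$. So $b$ lies in the compact set $\Pi'$, which proves the converse.

\section{Achievability Proof of Theorems \ref{thm:main} and \ref{thm:cost}}

We first design \emph{pre-keys}, which hide the inputs but need not add up to zero. A generic linear constraint then turns them into zero-sum keys and lowers the source key rate by $1$.

Let $\ell$ be a positive integer, and let $\F$ be an extension of $\F_q$ with $|\F|>\ell(K+2^K)$. For a subspace $D\subseteq(\F^\ell)^K$, let $D|_k$ be its projection to the block of User $k$. Let $D(\cU)$ be the subspace of vectors in $D$ whose blocks outside $\cU$ vanish.

\begin{lemma}\label{lem:cancel}
Suppose that every required proper pair $(\cS,\cT)$, with residual set $\cU$, satisfies the following conditions.
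\begin{enumerate}
\item[(i)] For each $w\in(\F^\ell)^{\cS}$ there is $z\in D$ with $z_\cS=w$ and $z_\cT=0$.
\item[(ii)] $\dim D(\cU)\ge\ell$.
\end{enumerate}
Then a linear scheme achieves $R_{X_k}=1$, $R_{Z_k}=\dim(D|_k)/\ell$ and $\RS=\dim(D)/\ell-1$.
\end{lemma}

The proof is in Section \ref{sec:security}. The polytopes $\Pi$ and $\Pi'$ are defined by inequalities with integer coefficients and contain the all-one point. So their rational points are dense and include a minimizer, and it is enough to treat a rational point. Let $\ell$ be a common denominator of its entries.

Both constructions take $D=D_1\oplus\cdots\oplus D_\ell$, where $D_s\subseteq\F^K$ describes \emph{slot} $s$, the $s$-th symbol of all users. In both, the symbol of a user $k\in\cO$ is free (unconstrained) in the slots $s\le b_k\ell$ and is zero in the others. This gives the individual rates in (\ref{indiv}). It remains to specify the symbols of $\cP$.

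\subsection{Achievable Scheme for Theorem \ref{thm:main}}

For Example \ref{ex1}, take $\ell=2$ and give Users $1,\dots,6$ the pre-keys
\[
(x_1,x_2),\quad(y_2,y),\quad(y_3,y),\quad(y_4,y),\quad(v,0),\quad(0,0).
\]
There are seven free symbols, so Lemma \ref{lem:cancel} gives the rate $7/2-1=5/2$. Users $2,3,4$ are not protected against each other and can share the symbol $y$.

In general, fix an $\alpha$-stable set $\cQ$ and let $\cN=\cP\setminus\cQ$. The symbols of $\cQ$ are free in every slot. The symbols of $\cN$ are free in the slots $s\le\beta\ell$. In each other slot they form a codeword of a Reed--Solomon code of length $|\cN|$ and dimension $\alpha-|\cQ|=|\cN|-\nu$. Then
\[
\dim(D)/\ell=|\cP|-\nu(1-\beta)+b(\cO)=\alpha+\nu\beta+b(\cO),
\]
which gives the desired rate. We check the two conditions for a required proper pair $(\cS_m,\cT)$.

Condition (i) is immediate if $\cS_m\subseteq\cQ$. Otherwise (\ref{stable}) gives
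\[
|(\cS_m\cup\cT)\cap\cN|\le\alpha-|\cQ| .
\]
For a listed pair, this follows from the demand $((\cS_m\cup\cT)\cap\cP,0)$. For a budget pair, it follows from the demand $(\cS_m,\lfloor t_m\rfloor)$ and from $|\cT\cap\cP|\le\lfloor t_m\rfloor$. A codeword can take arbitrary values on this many coordinates, so (i) holds in every slot.

For (ii), let $j=|\cU\cap\cN|$. The codewords supported on $j$ given coordinates form a space of dimension $\max(0,j-\nu)$. Hence
\[
\dim(D(\cU))/\ell=|\cU\cap\cQ|+b(\cU\cap\cO)+\beta j+(1-\beta)\max(0,j-\nu).
\]
This is at least $1$ if $\cU$ meets $\cQ$ or if $j>\nu$. In the remaining case $|\cU\cap\cP|=j\le\nu$, and it is at least $1$ by (\ref{poly}).

\subsection{Achievable Scheme for Theorem \ref{thm:cost}}

The Reed--Solomon code is now replaced by a code that is built along the run of the scheduling rule.

\begin{lemma}\label{lem:moore}
There are vectors $y_k\in\F^K$, $k\in\cP$, with the following properties.
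\begin{enumerate}
\item[(a)] $\cA^*=\{k\in\cP: y_k\notin\operatorname{span}(y_1,\dots,y_{k-1})\}$.
\item[(b)] If $\sum_{k\in\cP}x_ky_k=0$ and $x_j\ne0$, then $c(\supp x)>e_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the vectors in the order of processing. Let $Y$ be the span of those chosen before $y_k$. If the step of $k$ has no removal, choose $y_k\notin Y$. Otherwise choose $y_k\in Y$ outside every proper subspace of $Y$ that is spanned by some of the earlier vectors. This is possible because there are fewer than $|\F|$ such subspaces.

The \emph{greedy basis} of a family of these vectors consists of the members that are not spanned by members of smaller index. We claim that after each step, $\cA$ indexes the greedy basis of the vectors chosen so far. In a step without removal, $y_k$ occurs in no linear relation, so the greedy basis gains $k$. In a step with a removal, the new greedy basis lies in $\cA\cup\{k\}$ and has $|\cA|$ members, where $\cA$ is the set before the step. By its choice, $y_k$ has only nonzero coordinates in the basis indexed by $\cA$. So the member of $\cA\cup\{k\}$ with the largest index is spanned by the others, and it is the one left out. This proves the claim, and hence (a).

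For (b), let $k$ be the member of $\supp x$ that is processed last, and let $\cA$ and $Y$ be as before its step. Then $y_k\in Y$, so this step has a removal, and the vectors indexed by $\supp x\setminus\{k\}$ must span $Y$. Costs are nonnegative and nondecreasing in the index, so the greedy basis is a cheapest spanning subfamily. Therefore $c(\supp x)\ge c(\cA)+c_k>e_k\ge e_j$.
\end{proof}

Let $h_1<\cdots<h_\mu$ be the members of $\cP\setminus\cA^*$. We may assume that $b_{h_1}\le\cdots\le b_{h_\mu}$. Indeed, suppose that $h<h'$ are two of them with $b_h>b_{h'}$, and exchange the two values. The sum $b(\cU)$ decreases only if $h\in\cU$ and $h'\notin\cU$. It then becomes the old sum over $(\cU\setminus\{h\})\cup\{h'\}$, a set that costs at least as much as $\cU$. So (\ref{poly2}) is preserved, and the rates are unchanged.

Let $\Lambda=\{x\in\F^{\cP}:\sum_kx_ky_k=0\}$. Let $\Lambda_i$ be its subspace of vectors supported in $\{1,\dots,h_i\}$, and let $\Lambda_0=0$. These spaces are nested, and $\dim\Lambda_i=i$ by Lemma \ref{lem:moore}(a). In slot $s$, the symbols of $\cP$ range over
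\[
\Lambda_{i(s)}^\perp,\qquad\mbox{where}\quad i(s)=|\{i:b_{h_i}\ell<s\}| .
\]
Since $\sum_si(s)=\ell\sum_i(1-b_{h_i})$, we get $\dim(D)/\ell=|\cA^*|+b(\cB)$, which gives the desired rate.

Consider a required proper pair $(\{k\},\cT)$. Since $c(\cT\cup\{k\})\le e_k$, Lemma \ref{lem:moore}(b) shows that $y_k$ is not spanned by the $y_j$ with $j\in\cT\cap\cP$. Take a linear functional $\varphi$ that vanishes on these vectors and has $\varphi(y_k)=1$. The vector $(\varphi(y_j))_{j\in\cP}$ lies in $\Lambda^\perp$, and hence in every $\Lambda_i^\perp$. This proves (i).

For (ii), note that the residual set has $c([K]\setminus\cU)\le e$. Let $j=|\cU\cap\cP|$, and let $\rho_i$ be the dimension of the projection of $\Lambda_i$ to $\cU\cap\cP$. Then
\begin{equation}
\dim D(\cU)=\ell\,b(\cU\cap\cO)+\sum_{s=1}^{\ell}\big(j-\rho_{i(s)}\big). \label{dimU}
\end{equation}
If $\rho_\mu<j$, every term of the sum is at least $1$, and (ii) holds. Otherwise $\rho_i$ grows from $0$ to $j$ in steps of at most one. Let $i_1<\cdots<i_j$ be the indices at which it increases, and put
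\[
\cU'=\{h_{i_1},\dots,h_{i_j}\}\cup(\cU\cap\cO)\subseteq\cB .
\]
For each $l$, the equality $\rho_{i_l}=l$ shows that $\cU\cap\cP$ has at least $l$ members in $\{1,\dots,h_{i_l}\}$. So its $l$-th smallest member costs at most $c_{h_{i_l}}$, and $c(\cU')\ge c(\cU)$. Also $|\cU'|=|\cU|>0$, so (\ref{poly2}) gives $b(\cU')\ge1$. Finally, because the $b_{h_i}$ are sorted,
\[
j-\rho_{i(s)}=|\{l:i_l>i(s)\}|=|\{l:s\le b_{h_{i_l}}\ell\}| .
\]
Substituting this in (\ref{dimU}) gives $\dim D(\cU)=\ell\,b(\cU')\ge\ell$.

\subsection{Proof of Correctness and Security}\label{sec:security}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Every linear map $G:(\F^\ell)^K\to\F^\ell$ has the form $G(z)=\sum_kG_kz_k$ with $\ell\times\ell$ matrices $G_k$. For each residual set $\cU$, fix $\ell$ independent vectors in $D(\cU)$, which exist by (ii). The determinant of their images under $G$ is a nonzero polynomial of degree $\ell$ in the entries of $G$. So is each $\det G_k$. The product of all these polynomials has degree less than $|\F|$, so it is nonzero at some point. We can therefore fix $G$ such that every $G_k$ is invertible and $G$ maps every $D(\cU)$ onto $\F^\ell$. Define
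\[
C=\{(G_1z_1,\dots,G_Kz_K):z\in D,\ G(z)=0\}.
\]
There is at least one residual set, so $G(D)=\F^\ell$ and $\dim C=\dim D-\ell$.

Let $L=\ell\log_q|\F|$, and view each input as an element of $\F^\ell$. Draw $Z_{[K]}$ uniformly from $C$ and send $X_k=W_k+Z_k$. The source key takes $\dim C$ symbols of $\F$, and $Z_k$ can be stored in $\dim(D|_k)$ symbols. The keys add up to zero, so the scheme is correct.

For security, fix a required proper pair $(\cS,\cT)$ and $w\in(\F^\ell)^{\cS}$. By (i), some $z\in D$ has $z_k=G_k^{-1}w_k$ for $k\in\cS$ and $z_\cT=0$. Subtract from $z$ a vector of $D(\cU)$ with the same image under $G$, and apply the matrices $G_k$. The result is a vector $\zeta\in C$ with $\zeta_\cS=w$ and $\zeta_\cT=0$. The bijection
\[
(W_{[K]},Z_{[K]})\mapsto(W_{[K]}+\zeta,\ Z_{[K]}-\zeta)
\]
preserves the joint distribution, fixes $(X_{[K]},W_\Sigma,W_\cT,Z_\cT)$, and shifts $W_\cS$ by $w$. Since $w$ is arbitrary, $W_\cS$ is uniform given these variables. This implies (\ref{sec}).
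\end{proof}

\section{Proof of Theorem \ref{thm:gap}}

We adapt the separation between linear and nonlinear index codes of Lubetzky and Stav \cite{LS}, which rests on the rank arguments of \cite{Haemers,FW,Alon}. The additional point is that the keys must be exactly uniform on $\F_q^L$, although they are generated in another characteristic.

Let $\pi_1$ be a power of the characteristic of $\F_q$ and let $\pi_2$ be a prime not dividing $q$, both larger than $1/\epsilon$. Put $s=\pi_1\pi_2-1$. The users are the words $x\in[v]^s$ and one more user, User $0$, so $K=v^s+1$. With $d(x,y)$ the Hamming distance, the required pairs are
\[
(\{x\},\cT_x),\qquad \cT_x=\{y\in[v]^s:\pi_2\nmid d(x,y)\},\qquad x\in[v]^s .
\]

For a power $\pi$ of a prime $p$, let $M_\pi$ be the matrix over $\F_p$ whose $(x,y)$ entry is $1$ if $\pi$ divides $d(x,y)$ and $0$ otherwise. Lucas' theorem gives $\binom di\equiv\binom{d\bmod\pi}{i}\pmod p$ for $i<\pi$. Hence
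\[
M_\pi(x,y)=\sum_{i<\pi}(-1)^i\binom{d(x,y)}{i}=\sum_{I\subseteq[s],\,|I|<\pi}(-1)^{|I|}\prod_{l\in I}\mathbf 1[x_l\ne y_l].
\]
The term of $I$ depends on $x$ only through $x_I$, so
\begin{equation}
\operatorname{rank}M_\pi\le2^sv^{\pi-1}. \label{rank}
\end{equation}

\emph{A nonlinear scheme.} Let $\rho=\operatorname{rank}M_{\pi_2}$, and let $n$ be the least integer with $\pi_2^n\ge q^L$. Draw $n$ independent uniform vectors from the row space of $M_{\pi_2}$, and let $Y_x\in\F_{\pi_2}^n$ collect their $x$-th coordinates. Row $x$ is $1$ at $x$ and $0$ on $\cT_x$, so $Y_x$ is uniform and independent of $Y_{\cT_x}$. Identify $\F_{\pi_2}^n$ and $\F_q^L$ with initial segments of the nonnegative integers, and put
\[
Z_x=\big\lfloor(Y_x+\theta_x)\,q^L/\pi_2^n\big\rfloor,
\]
where the $\theta_x$ are independent and uniform on $[0,1)$. Then $Z_x$ is uniform on $\F_q^L$ and independent of $Z_{\cT_x}$, and it takes at most two values given $Y_x$. Put $Z_0=-\sum_xZ_x$ in $\F_q^L$, and let every user send its input plus its key. The key tuple takes at most $2^K\pi_2^{n\rho}$ values. We let $Z_\Sigma$ be its index among them, so the key rate tends to at most $\rho$ as $L\to\infty$.

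The scheme is correct because the keys add up to zero. Let $\cU$ be the residual set of $(\{x\},\cT_x)$. The message $X_x$ is independent of $(W_x,W_\Sigma,W_{\cT_x},Z_{\cT_x})$. Given all keys and $(W_x,W_\Sigma,W_{\cT_x})$, the tuple $X_\cU$ is uniform among those with sum $W_\Sigma-X_x-\sum_{y\in\cT_x}X_y$. So $X_\cU$ gives no further information about $W_x$, and (\ref{sec}) holds. By (\ref{rank}), $\RS^*\le2^sv^{\pi_2-1}$.

\emph{Linear schemes.} In a linear scheme, $W_{[K]}$ given $X_{[K]}$ is uniform on a coset of a fixed subspace $C$. By Lemma \ref{lem:basic}(a), $\dim C\le L\RS$. By Lemma \ref{lem:basic}(c), for each $x$ and each $i\in[L]$, some vector of $C$ has the $i$-th unit vector in block $x$ and vanishes on $\cT_x$. Delete block $0$ and stack these vectors as the rows of a square matrix $E$ of order $v^sL$. Then $\operatorname{rank}E\le L\RS$.

Multiply block $(x,y)$ of $E$ by $M_{\pi_1}(x,y)$. For $x\ne y$, the distance $d(x,y)\le s$ is not divisible by both $\pi_1$ and $\pi_2$, so either the block or its multiplier is zero. The result is therefore the identity matrix. The rank of an entrywise product is at most the product of the ranks, so $v^sL\le L\RS\operatorname{rank}M_{\pi_1}$. By (\ref{rank}), $\RS\ge2^{-s}v^{s-\pi_1+1}$.

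Finally, $(\pi_2-1)/s\le1/\pi_1<\epsilon$ and $(\pi_1-1)/s\le1/\pi_2<\epsilon$. Both claims of the theorem follow for all large $v$. \hfill$\square$

\section{Discussion}

We have found the optimal rate region for two families in the individual pair model of \cite{LZS}, the first of which contains the whole product model. In both, the source key rate has the same form. An integer counts the keys that a chain of security constraints forces to be independent. A covering program measures the key that the other users need in order to cancel one key of that chain.

Several of the tools have earlier counterparts. The chain in Lemma \ref{lem:chain} plays the role of the acyclic subgraph bound in index coding, and condition (i) of Lemma \ref{lem:cancel} is a block form of the minrank condition \cite{BBJK}. The generic constraint in Lemma \ref{lem:cancel} and the generic vectors in Lemma \ref{lem:moore} correspond to truncation and free extension of matroids \cite{Oxley}. Nested matroids also appear in a recent analysis of Moore's greedy algorithm \cite{MP}.

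Other relaxations of secure summation allow bounded leakage about all inputs \cite{CKY}, or protect a linear function of the inputs in the absence of collusion \cite{YS}. Individual key rates for the latter are studied in \cite{HU}. It would be interesting to combine these with individual budgets. Within the budget model, we leave open unequal costs among the protected users together with larger security input sets or a common list. For unrestricted pairs, Theorem \ref{thm:gap} shows that any description of the optimal rate must take nonlinear keys into account.

\end{document}
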